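# Two-way kernel puncturing at logarithmic sparsity: the phase transition of PCA and spectral clustering at near-linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couillet, Chatelain and Le Bihan described the spectrum, spikes and dominant eigenvectors of the punctured kernel $K=\frac1p[(X\odot S)^*(X\odot S)]\odot B$ for white Gaussian noise, proportional dimensions $p,n$, and Bernoulli masks of fixed densities $\varepsilon_S,\varepsilon_B$. We establish a deterministic equivalent and the phase transition when the densities and the ratio $p/n$ vary with $n$, down to
$$n\varepsilon_B\gg\log n,\qquad p\varepsilon_S\gg\log n,\qquad np\varepsilon_S^2\varepsilon_B\gg\log^2n .$$
Each scale is optimal: below any one of them, the largest normalized eigenvalue of pure noise diverges. The noise may be non-Gaussian and correlated across features, and the signal may be carried by a few features, in which case the earlier formulas need a correction. The main tool is a barrier argument for Hermitian matrices with dependent entries.

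## 1 Introduction

Spectral clustering and principal component analysis (PCA) extract a few eigenvectors from a Gram matrix. For $n$ vectors of dimension $p$, forming this matrix takes of order $n^2p$ products. One may ask how many of these can be skipped before the eigenvectors lose their information.

Following Zarrouk et al. (2020), Couillet, Chatelain and Le Bihan (2021), hereafter [CCL], delete entries of both the data $X\in\mathbb C^{p\times n}$ and the Gram matrix. This gives
$$K=\Big\{\frac1p(X\odot S)^*(X\odot S)\Big\}\odot B,\tag{1}$$
where $S,B$ are Bernoulli masks of densities $\varepsilon_S,\varepsilon_B$. They find a deterministic equivalent for the resolvent and a phase transition for the spikes. Their densities are fixed, so the saving is a constant factor, and they leave sparse $K$ open. For $\varepsilon_B=1$, Cheng et al. (2026) treat more general spiked covariances with missing entries, still in the proportional regime.

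Logarithmic sparsity is well understood when the entries are *independent*. The spectral edge is known for symmetric matrices (Benaych-Georges et al., 2020; Alt et al., 2021; Tikhomirov & Youssef, 2021) and for rectangular ones (Dumitriu & Zhu, 2022). Dumitriu, Flynn and Wang (2026) obtain the spike transition of sparse Wigner matrices of degree $\gg\log n$.

These results do not cover (1), whose entries are dependent. For sparse Gram matrices without their diagonal, Välimaa & Leskelä (2025) bound the order of the norm after regularization, but a phase transition requires the exact edge. The universality principle of Brailovskaya & van Handel (2024) gives exact edges for sums of independent matrices of norm $o(\log^{-2}n)$. In our range, the largest entry of the normalized kernel may tend to zero arbitrarily slowly.

This article proves the following.

1. A deterministic equivalent and the phase transition hold down to the three scales in the abstract, for sub-Gaussian data with correlated features (Theorems 1 and 2).
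2. None of the three scales can be lowered (Theorem 3).
3. The spikes are governed by the second moment matrix of the *punctured* data. This recovers the formulas of [CCL] when the signal is spread over the features, and corrects them otherwise (Remark 3).
4. The transition persists when $K$ is formed with barely more than $n\log^2n$ products (Section 4).

**Supplementary material.** All proofs are given after the references.

## 2 The sparse two-way puncturing model

### 2.1 Abstract model

All parameters may depend on $n$. We write $a\ll b$ for $a/b\to0$.

**Assumption 1 (Data model).** $X=FZ+P$, with deterministic $F\in\mathbb C^{p\times p'}$ and $P=[m_1,\dots,m_n]\in\mathbb C^{p\times n}$. The entries of $Z\in\mathbb R^{p'\times n}$ are independent, centered, of unit variance and uniformly sub-Gaussian. The entries of $P$ are $O(1)$. The covariance $\Sigma=FF^*$ satisfies $\|\Sigma\|=O(1)$ and $\liminf\frac1p\operatorname{tr}\Sigma>0$.

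Complex white noise corresponds to $F=[I_p,\ \mathrm iI_p]/\sqrt2$.

**Assumption 2 (Puncturing matrices).** The $S_{li}$ are Bernoulli($\varepsilon_S$), the $B_{ij}=B_{ji}$ for $i<j$ are Bernoulli($\varepsilon_B$), and $B_{ii}=0$. These variables are independent of each other and of $Z$.

Set
$$d=n\varepsilon_B,\qquad \kappa=np\varepsilon_S^2\varepsilon_B,\qquad \gamma=\sqrt{d/p}.$$
Thus $d$ is the degree of the mask $B$, and $\kappa$ is the number of products per row of $K$. The normalized kernel, signal and second moment matrix are
$$H=\frac K{\gamma\varepsilon_S},\qquad M=\sqrt{\frac{\gamma\varepsilon_S}n}\,P,\qquad T=\gamma\big[\varepsilon_S\Sigma'+(1-\varepsilon_S)\operatorname{diag}\Sigma'\big],$$
where $\Sigma'=\Sigma+\frac1nPP^*$. Let $t_1\ge t_2\ge\dots$ be the eigenvalues of $T$.

**Assumption 3 (Growth rates).** As $n\to\infty$, $d=O(p)$, $\log p=O(\log n)$, and
$$d\gg\log n,\qquad p\varepsilon_S\gg\log n,\qquad\kappa\gg\log^2n.\tag{2}$$
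Moreover $\|M\|_F=O(1)$, and $\Delta=1+n\max_i\|Me_i\|^2$ satisfies $\Delta\ll\min(\sqrt d,\sqrt\kappa/\log n)$. Finally,
$$\varepsilon_B\to\varepsilon_0,\qquad\gamma\to\gamma_0,\qquad t_j\to\theta_j\ \text{ for each fixed } j,\qquad\frac1d\sum_lt_l^2\,\delta_{t_l}\to\pi\ \text{ weakly}.$$

The last limits always exist along subsequences. The mass $\sigma^2$ of $\pi$ is finite and positive.

### 2.2 PCA and spectral clustering

**Spectral clustering.** The $m_i$ take finitely many values $\mu_1,\dots,\mu_k$, with bounded entries. The critical scale is $\|\mu_a\|^2=O(p/\sqrt\kappa)$. At this scale $\Delta=O(1)$, so the conditions on $M$ follow from (2).

**PCA.** Take $P=\tilde ZA^*$, with $\tilde Z$ a standard Gaussian $p\times k$ matrix and $k$ fixed, and condition on $\tilde Z$. If the rows of $A$ have squared norm $O(\kappa^{-1/2})$, the bounds required of $P$ hold with probability tending to one.

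In the regime of [CCL], the condition on $\Delta$ reads $\Delta\ll\sqrt n$ and follows from their delocalization assumption. Both of their applications are therefore included.

## 3 Main results

Let $G(z)=(z-H)^{-1}$. Let $(\lambda_j,\hat v_j)$ be the eigenpairs of $H$ in decreasing order. We write $A\leftrightarrow A'$ if $a^*(A-A')a'\to0$ in probability for all deterministic sequences of unit vectors $a,a'$. The limits are expressed through
$$\psi(\theta)=\theta+\int\frac{\varrho(dt)}{\theta-t},\qquad\varrho=(1-\varepsilon_0)\sigma^2\delta_0+\varepsilon_0\pi .$$

### 3.1 Limiting spectral behavior

**Theorem 1 (Deterministic equivalent).** *Under Assumptions 1–3, for each $z\in\mathbb C^+$ there is a unique $\omega(z)\in\mathbb C^+$ with $\psi(\omega(z))=z$, and*
$$G(z)\leftrightarrow\frac1{\omega(z)}\Big[I_n+M^*\big(\omega(z)-T\big)^{-1}M\Big].$$
*The eigenvalue distribution of $H$ converges weakly, in probability, to the probability measure $\nu$ with $\int\frac{\nu(dx)}{z-x}=\frac1{\omega(z)}$.*

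**Remark 1 (Puncturing decorrelates).** If $\operatorname{diag}\Sigma=I_p$ and $\varepsilon_S\to0$, the noise contributes $\gamma(I_p+O(\varepsilon_S))$ to $T$. All limits are then those of white noise. [CCL] observed such an effect on images.

**Remark 2 (The diagonal).** Suppose $d\varepsilon_S\gg\Delta+\log n$, as holds in [CCL]. By (4) below, taking $B_{ii}=1$ only adds $\varepsilon_S\kappa^{-1/2}(\operatorname{tr}\Sigma)I_n$ to $H$, up to $o_{\mathbb P}(1)$ in norm.

### 3.2 Phase transition and dominant eigenvectors

Define
$$\theta_*=\inf\{\theta>\max\operatorname{supp}\varrho:\ \psi'(\theta)>0\}.$$
The values $\psi(\theta_*)$ and $\psi'(\theta_*)$ are understood as right limits.

**Theorem 2 (Phase transition).** *Under Assumptions 1–3, the following hold.*

*(i) For every fixed $j$, $\lambda_j\to\psi(\max(\theta_j,\theta_*))$ in probability. Also $\psi(\theta_*)=\max\operatorname{supp}\nu$.*

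*(ii) Let $\theta>\theta_*$ be such that $\mathcal J=\{j:\theta_j=\theta\}$ is finite and nonempty. Let $\Pi$ and $\hat\Pi$ project on the eigenvectors of $T$ and of $H$ indexed by $\mathcal J$. Then*
$$\hat\Pi\leftrightarrow\frac{\psi'(\theta)}\theta\,M^*\Pi M .$$

*(iii) If $\theta_j\le\theta_*$ and $\psi'(\theta_*)=0$, then $\hat v_j\hat v_j^*\leftrightarrow0$.*

The condition $\psi'(\theta_*)=0$ holds whenever $\varrho$ has an atom at the top of its support. This is the case if $\varepsilon_0=0$, if $\gamma_0=0$, or if $\Sigma=I_p$.

To compare with [CCL], take $\Sigma=I_p$, so that
$$\psi(\theta)=\theta+\frac{1-\varepsilon_0}\theta+\frac{\varepsilon_0}{\theta-\gamma_0}.$$
Suppose the signal is spread over the features, meaning $\max_l\frac1n\sum_i|P_{li}|^2\to0$. Then $\|T-\gamma I_p-MM^*\|\to0$. Let $(\ell_j,v_j)$ be the eigenpairs of $\frac1nP^*P$, and let $\gamma\varepsilon_S\ell_j\to\alpha_j$. Then $\theta_j=\gamma_0+\alpha_j$. If $\alpha_j>0$ is simple and $\theta_j>\theta_*$, we obtain
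$$|v_j^*\hat v_j|^2\to\frac{\alpha_j}{\gamma_0+\alpha_j}\,\psi'(\gamma_0+\alpha_j).$$
For fixed $\varepsilon_S,\varepsilon_B,p/n$, this limit and $\gamma\varepsilon_S\psi(\theta_j)$ are the alignment and the spike of [CCL, Theorem 2].

**Remark 3 (Signals on few features).** The spreading condition is absent from [CCL], but their formulas need it. Fix $\varepsilon_S<1$, $\varepsilon_B$ and $p/n$, and take two classes with means $\pm\sqrt\ell\,e_1$. Their assumptions and ours both hold. Here $T=\gamma(I_p+\ell e_1e_1^*)$, so $\theta_1=\gamma(1+\ell)$, while their formulas correspond to $\gamma(1+\varepsilon_S\ell)$. For $\varepsilon_B=1$, the dependence on the direction of the spike also appears in Cheng et al. (2026, Remark 2.4).

### 3.3 Vanishing densities and optimality

Keep white noise and one spread spike of strength $\alpha>0$, and let $\varepsilon_B\to0$. The bulk is semicircular, and
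$$|v_1^*\hat v_1|^2\to\frac\alpha{\gamma_0+\alpha}\Big(1-\frac1{(\gamma_0+\alpha)^2}\Big)_+ .$$
For $d\ll p$, this is the spiked Wigner formula that [CCL] reach by letting the densities vanish after $n\to\infty$. For $d\asymp p$, the threshold drops to $\alpha>1-\gamma_0$. If $\gamma_0>1$, even pure noise has $\lambda_j\to\gamma_0+1/\gamma_0>2$ for each fixed $j$.

The densities cannot be taken of smaller order than in (2).

**Theorem 3 (Optimality of the three scales).** *Let $X$ have independent real standard Gaussian entries, and let Assumption 2 hold. Suppose $d=O(p)$ and $d,\ p\varepsilon_S,\ \kappa\to\infty$. If*
$$d\ll\log n,\quad\text{or}\quad p\varepsilon_S\ll\log n,\quad\text{or}\quad\kappa\ll\log^2n,$$
*then $\lambda_1\to\infty$ in probability.*

## 4 Practical consequences: storage and computation

On average, forming $K$ takes about $n\kappa/2$ products, and $K$ has at most $nd$ nonzero entries. These counts ignore the cost of locating the entries in memory.

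Let $L\to\infty$ arbitrarily slowly, with $L\log n\ll p\le n^{O(1)}$. Choose
$$\varepsilon_B=\frac{L\log n}n,\qquad\varepsilon_S=\sqrt{\frac{\log n}p}.$$
Then (2) holds, with $O(Ln\log^2n)$ products and $O(Ln\log n)$ stored kernel entries. With fixed densities these numbers are of order $n^2p$ and $n^2$.

Consider two classes with spread means $\pm\mu$, white noise, and any parameters allowed by Assumption 3 with $d\ll p$. Then $\alpha=\lim\sqrt\kappa\|\mu\|^2/p$, and the alignment tends to $(1-\alpha^{-2})_+$. Spectral clustering thus becomes informative when the number of products per row crosses $p^2/\|\mu\|^4$, however the puncturing is shared between $S$ and $B$.

## 5 Concluding remarks

The phase transition of the punctured kernel holds throughout (2), and Theorem 3 shows that it cannot be extended to smaller orders. Our limits are in probability, whereas [CCL] state almost sure limits in their regime. We do not treat the windows where one ratio in (2) stays of order one. Below these windows, one would need to modify $K$, for instance by removing its heaviest rows.

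---

# Supplementary material

## A Setting and notation

The constants $c,C>0$ do not depend on $n$. We write $D_x$ for the diagonal matrix with diagonal $x$, $\mathring A=A-\mathbb EA$, and $A_{\rm off}$ for $A$ with its diagonal set to zero.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. A variable tends to zero w.o.p. if, for each $\eta>0$, its modulus is at most $\eta$ w.o.p. In Section B.3 all variables have polynomially bounded moments, so such failure events do not affect expectations.

Under Assumption 3, fix $q$ with
$$\log n\ll q\ll\min\big(d,\ p\varepsilon_S,\ \sqrt\kappa/\Delta,\ \sqrt n\big).$$
Let $Y=X\odot S=[y_1,\dots,y_n]$, $\xi_i=\sqrt{\gamma/\varepsilon_S}\,y_i$ and $\Xi=n^{-1/2}[\xi_1,\dots,\xi_n]$. Since $\gamma/\varepsilon_S=d/\sqrt\kappa$,
$$H_{ij}=\frac{B_{ij}\,y_i^*y_j}{\sqrt\kappa}=\frac{B_{ij}\,\xi_i^*\xi_j}d,\qquad\mathbb E\Xi=M,\qquad\mathbb E\,\Xi\Xi^*=T.$$
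With $\bar\xi_i=\mathbb E\xi_i$ and $T_0=\gamma[\varepsilon_S\Sigma+(1-\varepsilon_S)\operatorname{diag}\Sigma]$, we have
$$T_i:=\mathbb E\,\xi_i\xi_i^*=T_0+\gamma(1-\varepsilon_S)D_{m_i}D_{m_i}^*+\bar\xi_i\bar\xi_i^* .$$
The assumptions give $\|\bar\xi_i\|^2\le\Delta$ and $\|m_i\|^2\le p\Delta/\sqrt\kappa=o(p/q)$. Hence
$$\|T_0\|+\|\operatorname{Cov}\xi_i\|\le C\gamma,\qquad\|T_i\|\le C\Delta,\qquad\frac1n\sum_i\|T_i\|\le C,\qquad\max_i\|T_i-T_0\|_F=o(\sqrt d).\tag{3}$$
In particular, $\frac1d\operatorname{tr}T_iT_j\to\sigma^2$ uniformly in $0\le i,j\le n$. By the Hoffman–Wielandt inequality, $\pi$ is unchanged if $T$ is replaced by $T_0$. So $\pi=\sigma^2\delta_0$ when $\gamma_0=0$.

## B Proofs

### B.1 Rationale

A column of $H$ is affine in each of three independent vectors: a column of $Z$, of $S$ and of $B$. We first show that its quadratic forms concentrate, even when the law is weighted by the square of a linear form. Theorem 1 then follows by the usual Schur complement method. It also yields lower bounds on the $\lambda_j$.

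The upper bounds are the main difficulty. We reveal the columns one at a time and follow a potential. This is the barrier method of Batson et al. (2012), with random shifts as in Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018). Those works apply the resolvent to sums of rank-one matrices. Here the matrix grows by a row and a column, and the resolvent is replaced by $\int_0^\beta e^{tx}dt$, which stays finite when an eigenvalue crosses the barrier.

### B.2 Concentration

**Lemma 1.** *Let $\Phi=\Phi_0+\mathcal T\zeta$ and $\Psi$ be affine functions of a real random vector $\zeta$, with values in Hilbert spaces. Let $\delta=\big|\|\Phi\|-(\mathbb E\|\Phi\|^2)^{1/2}\big|$ and $r\ge2$. Then*
$$\mathbb E[\|\Psi\|^2\delta^r]\le(C\sqrt r\,\Lambda)^r\,\mathbb E\|\Psi\|^2$$
*in each of the following cases.*

*(a) The entries of $\zeta$ are as those of $Z$, and $\Lambda=\|\mathcal T\|$.*

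*(b) The entries of $\zeta$ are independent Bernoulli variables, and $\Lambda=(\mathbb E\|\mathcal TD_\zeta\|^{2r})^{1/2r}+\max_l\|\mathcal Te_l\|$. Note that $\Lambda\le2\|\mathcal T\|$.*

*Proof.* We regard the Hilbert spaces as real.

(a) The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$\mathbb P(|\zeta^{\mathsf T}A\zeta-\operatorname{tr}A|>x)\le2\exp\big(-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\big).$$
Let $m^2=\mathbb E\|\Phi\|^2$ and $A=\mathcal T^*\mathcal T$, so that $\|A\|_F\le m\|\mathcal T\|$. The linear term of $\|\Phi\|^2$ is sub-Gaussian with constant $Cm\|\mathcal T\|$. Since $\delta>t$ implies $|\|\Phi\|^2-m^2|>t\max(t,m)$, we get $\mathbb P(\delta>t)\le4e^{-ct^2/\|\mathcal T\|^2}$. Applied to $\Psi$, this also gives $\mathbb E\|\Psi\|^4\le C(\mathbb E\|\Psi\|^2)^2$. Cauchy–Schwarz concludes.

(b) Let primes denote an independent copy, and condition on $\zeta+\zeta'$. Then $\Phi+\Phi'$ is fixed, and the nonzero entries of $\zeta-\zeta'$ are independent signs. If $e$ is a unit vector along $\Phi+\Phi'$, then
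$$\big|\|\Phi\|-\|\Phi'\|\big|\le|\langle e,\mathcal T(\zeta-\zeta')\rangle|.$$
The right side is a Rademacher sum whose coefficients have $\ell^2$ norm at most $\|\mathcal TD_\zeta\|+\|\mathcal TD_{\zeta'}\|$. By Khintchine's and Jensen's inequalities, $\|\Phi\|-\mathbb E\|\Phi\|$ has $L^{2r}$ norm at most $C\sqrt r\Lambda$. The same holds for $\delta$, because $|m-\mathbb E\|\Phi\||^2\le\operatorname{Var}\|\Phi\|$.

Write $\Psi=\Psi_0+\sum_l\zeta_la_l$. Then $\|\Psi\|^2\le2\|\mathbb E\Psi\|^2+2\mathbb E[\|\Psi-\Psi'\|^2\mid\zeta]$. Given $\zeta+\zeta'$, the fourth moment of $\|\Psi-\Psi'\|$ is at most $3(\sum_l\|a_l\|^21_{\zeta_l\ne\zeta_l'})^2$. Conditional Cauchy–Schwarz and Jensen therefore give
$$\mathbb E[\|\Psi-\Psi'\|^2\delta^r]\le\sqrt3\sum_l\|a_l\|^2\,\mathbb P(\zeta_l\ne\zeta_l')\ \mathbb E[\delta^{2r}\mid\zeta_l\ne\zeta_l']^{1/2}.$$
The conditioning affects only $\zeta_l$, which moves $\delta$ by at most $\|\mathcal Te_l\|$. Finally, $\sum_l\|a_l\|^2\mathbb P(\zeta_l\ne\zeta_l')\le2\mathbb E\|\Psi\|^2$. ∎

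Let $y=s\odot x$ be a column of $Y$, or the whole of $Y$ read as a vector. Apply (a) given $s$, and then (b) with values in $L^2$ of the noise. Since $\max_l\mathbb E|x_l|^2\le C$, we obtain, for deterministic $R,a$,
$$\mathbb P\Big(\big|\|Ry+a\|-(\mathbb E\|Ry+a\|^2)^{1/2}\big|>t\|R\|\Big)\le Ce^{-ct^2}.\tag{4}$$
Now use (3) and $\Delta/\sqrt\kappa\ll1/q$. For each deterministic unit vector $u$, w.o.p.,
$$\max_{i\ge0,\ j\ge1}\Big|\frac{\xi_j^*T_i\xi_j}d-\sigma^2\Big|\to0,\qquad\|\Xi^*u\|\le C,\qquad\max_i|(\Xi^*u)_i|\to0.\tag{5}$$
The first limit also holds with $\mathring\xi_j$ in place of $\xi_j$.

**Lemma 2.** *For deterministic diagonal contractions $D,D'$ and $r\ge\log n$,*
$$(\mathbb E\|D\mathring YD'\|^r)^{2/r}\le C\big(\varepsilon_S\|D\|_F^2+\varepsilon_S\|D'\|_F^2+r\big).$$

*Proof.* We have $\mathring Y=S\odot FZ+\mathring S\odot P$, and we treat real and imaginary parts separately. In a normed space, a series with independent centered sub-Gaussian coefficients has $L^r$ norm at most $C$ times that of the Gaussian series (symmetrization and Ledoux & Talagrand, 1991, Lemma 4.6). So we may take $Z$ Gaussian. Adding an independent Gaussian matrix and using Jensen, we may replace $FZ$ by a constant multiple of a standard Gaussian matrix $Z'$. Symmetrization and contraction reduce $\mathring S\odot P$ to the same matrix $S\odot Z'$.

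By Bandeira & van Handel (2016, Theorem 3.1) and Gaussian concentration, the norm of a $p\times n$ matrix $(b_{li}Z'_{li})$ with $|b_{li}|\le1$ is bounded in $L^r$ by
$$C\big(\max_l\|b_{l\cdot}\|+\max_i\|b_{\cdot i}\|+\sqrt r\big).$$
Apply this given $S$. Each squared row or column norm is a sum $N$ of independent variables in $[0,1]$, so $\|N\|_{L^r}\le C(\mathbb EN+r)$. The maxima cost a factor $(n+p)^{1/r}\le C$. ∎

Take $r=q$ and use $\gamma^2/(n\varepsilon_S)=\varepsilon_B/(p\varepsilon_S)$. Then w.o.p.
$$\gamma\|\mathring\Xi\|^2+\gamma\|\Xi\|^2\le C,\qquad\max_k\gamma\|D_{m_k}^*\mathring\Xi\|^2\le C\gamma^2+o(1).\tag{6}$$

For $I\subset\{1,\dots,n\}$, let $\mathcal F_I$ be generated by the columns of $Z$ and $S$ indexed by $I$ and by $(B_{ij})_{i,j\in I}$. Write $\mathbb E_I$ for the conditional expectation given $\mathcal F_I$, and $Y_I$ for the corresponding columns of $Y$.

**Lemma 3 (One column).** *Let $k\notin I$, $b=(B_{jk})_{j\in I}$, and*
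$$h=\big(\kappa^{-1/2}JD_bY_I^*+J'\big)y_k+h^0,$$
*where $J,J',h^0$ are $\mathcal F_I$-measurable, $\|J\|\le C$, and $\|J'\|^2\le1/q$ w.o.p. There is an event $\Omega\in\mathcal F_{I\cup\{k\}}$, holding w.o.p., with the following property. For all $\mathcal F_I$-measurable $R,u$, all $t\ge0$, and $\Psi\in\{1,u^*h\}$,*
$$\mathbb E_I\Big[|\Psi|^2;\ \Omega,\ \big|\|Rh\|-(\mathbb E_I\|Rh\|^2)^{1/2}\big|>t\|R\|\Big]\le Ce^{-cq\min(t^2,1)}\,\mathbb E_I|\Psi|^2 .$$

*Proof.* Let $s$ and $\zeta$ be the $k$th columns of $S$ and $Z$. The symbols $\mathbb E_\zeta,\mathbb E_s,\mathbb E_b$ denote integration over one vector. Put
$$\Lambda_1=\frac{\|D_sY_ID_b\|}{\sqrt\kappa},\qquad\Lambda_2=(\mathbb E_s\Lambda_1^{2q})^{1/2q}+\max_l\frac{\|e_l^*Y_ID_b\|}{\sqrt\kappa},\qquad\Lambda_3^2=\max_{j\in I}\frac{\xi_j^*T_k\xi_j}{d^2}.$$
The numbers $|s|,|b|$ of nonzero entries have $L^q$ norms at most $Cp\varepsilon_S$ and $Cd$. Also $\kappa^{-1}\|(\mathbb EY_I)D_b\|_F^2\le(|b|/d)\Delta/\sqrt\kappa$. Lemma 2, applied given $(s,b)$, gives
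$$\|\Lambda_1\|_{L^{2q}}^2+\|\Lambda_2\|_{L^{2q}}^2\le C\Big(\frac1d+\frac1{p\varepsilon_S}+\frac q\kappa+\frac\Delta{\sqrt\kappa}\Big)=o(1/q).$$
By (5), $\Lambda_3^2\le C/d$ w.o.p. Hence $\Omega=\{\max(\Lambda_1,\Lambda_2,\Lambda_3,\|J'\|)\le q^{-1/2}\}$ holds w.o.p.

Let $\phi_0=\|Rh\|$, $\phi_1^2=\mathbb E_\zeta\phi_0^2$, $\phi_2^2=\mathbb E_s\phi_1^2$ and $\phi_3^2=\mathbb E_b\phi_2^2$. Apply Lemma 1 to $Rh$ and $\Psi$ three times:

1. as functions of $\zeta$;
2. as functions of $s$ with values in $L^2(\zeta)$;
3. as functions of $b$ with values in $L^2(s,\zeta)$.

For $r\le q$, the parameter $\Lambda$ at step $j$ is at most $C\|R\|(\Lambda_j+\|J'\|)$. This bound does not depend on the variables integrated in steps $1,\dots,j$. Therefore
$$\mathbb E_I\big[|\Psi|^21_\Omega|\phi_{j-1}-\phi_j|^r\big]\le\big(C\|R\|\sqrt{r/q}\big)^r\,\mathbb E_I|\Psi|^2,\qquad2\le r\le q.$$
Markov's inequality with $r=cq\min(t^2,1)$ concludes. If this $r$ is below $2$, the claim is trivial. ∎

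### B.3 Proof of Theorem 1

Fix $z\in\mathbb C^+$. Let $h_i$ be the $i$th column of $H$. Let $G^{(i)}$ be the resolvent of the minor without index $i$, padded with zeros. Write $\mathbb E^{(i)}=\mathbb E_I$ for $I=\{j:j\ne i\}$. The Schur formulas are
$$G_{ii}^{-1}=z-h_i^*G^{(i)}h_i,\qquad G=G^{(i)}+G_{ii}(e_i+G^{(i)}h_i)(e_i^*+h_i^*G^{(i)}).\tag{7}$$

**Diagonal entries.** Outside row and column $i$,
$$n\,\mathbb E^{(i)}h_ih_i^*=\Xi^*T_i\Xi+(1-\varepsilon_B)\operatorname{diag}\big(\xi_j^*T_i\xi_j/d\big)_j .$$
By (5) and (6), w.o.p.
$$\mathbb E^{(i)}\|h_i\|^2\le C,\qquad\|\mathbb E^{(i)}h_ih_i^*\|\le C(1+\|\bar\xi_i\|^2)/n.\tag{8}$$
Write $G^{(i)}$ as a combination of four bounded positive semidefinite matrices. Lemma 3 then shows that $h_i^*G^{(i)}h_i-\mathbb E^{(i)}h_i^*G^{(i)}h_i\to0$ w.o.p.

The matrix $\Xi^*(T_i-T_0)\Xi$ is positive semidefinite, with trace $o(n)$ by (5). Moreover $\|\Xi^*T_0\Xi\|\le C$ by (6), and $G-G^{(i)}$ has rank one. Hence w.o.p.
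$$\max_i|G_{ii}^{-1}-\tilde\omega|\to0,\qquad\tilde\omega=z-\frac1n\operatorname{tr}G\big[(1-\varepsilon_0)\sigma^2I_n+\Xi^*T_0\Xi\big].$$
Replacing $G$ by $G^{(i)}$ changes $\tilde\omega$ by $O(1/n)$ w.o.p. The Efron–Stein inequality for the independent blocks $(Z_{\cdot i},S_{\cdot i},(B_{ji})_{j<i})$ gives $\operatorname{Var}\tilde\omega=O(1/n)$. So $\hat\omega=\mathbb E\tilde\omega$ is bounded, $\operatorname{Im}\hat\omega\ge\operatorname{Im}z$, and
$$\max_i|G_{ii}^{-1}-\hat\omega|\to0\quad\text{in }L^2.\tag{9}$$

**Fluctuations of bilinear forms.** Let $x=a+\Xi^*u$ and $x'=a'+\Xi^*u'$, where $a,a',u,u'$ are deterministic with norm at most one. The estimates below are uniform in these vectors. By (7),
$$x^*(G-G^{(i)})x'=G_{ii}(\bar a_i+r_i)(a_i'+r_i'),\qquad r_i=\frac{u^*\xi_i}{\sqrt n}+x^*G^{(i)}h_i,\tag{10}$$
with $r_i'$ defined symmetrically. By (3), (5), (8) and Lemma 3, $\max_i|r_i|\to0$ w.o.p. and $\sum_i\mathbb E|r_i|^2\le C$. The same holds for $r_i'$.

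The variable $x^*G^{(i)}x'+\bar a_ia_i'/\hat\omega$ does not depend on block $i$. So Efron–Stein and (9) give
$$\operatorname{Var}(x^*Gx')\le o(1)\sum_i\big(|a_i|^2+|a_i'|^2+\mathbb E|r_i|^2\big)+o(1)\to0.$$

**Expectations.** The $i$th row of (7) reads $G_{ii}^{-1}(Gx')_i=x_i'+h_i^*G^{(i)}x'$. Multiply by $\bar x_i$, sum over $i$, and use (9):
$$\hat\omega\,\mathbb E[x^*Gx']=\mathbb E[x^*x']+\sum_ic_i^*\,\mathbb E[\Xi G^{(i)}x']+o(1),\qquad c_i=\frac{a_i\bar\xi_i}{\sqrt n}+\frac{T_iu}n .$$
Here $\sum_ic_i=Ma+Tu$ and $\sum_i\|c_i\|\le C$. By (10), applied with $x=\Xi^*c_i/\|c_i\|$, replacing each $G^{(i)}$ by $G$ costs $o(1)$ in total. Setting in turn $a=a'=0$, $a=u'=0$ and $u=u'=0$, we obtain in operator norm
$$(\hat\omega-T)\,\mathbb E[\Xi G\Xi^*]=T+o(1),\qquad(\hat\omega-T)\,\mathbb E[\Xi G]=M+o(1),\qquad\hat\omega\,\mathbb EG=I_n+M^*\mathbb E[\Xi G]+o(1).\tag{11}$$

**The scalar equation.** We claim that
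$$\frac1n\mathbb E\operatorname{tr}G\,\Xi^*T_0\Xi=\varepsilon_0\int\frac{\pi(dt)}{\hat\omega-t}+o(1).$$
If $\gamma_0>0$, then $\operatorname{tr}T_0=O(n)$, and the claim follows from (11) and (3). If $\gamma_0=0$, the diagonal entries of $\Xi^*T_0\Xi$ tend to $\varepsilon_0\sigma^2$, while
$$\mathbb E\|(\Xi^*T_0\Xi)_{\rm off}\|_F^2\le\operatorname{tr}(T_0TT_0T)\le C\gamma^2d=o(n).$$
The claim then follows from (9) and $\pi=\sigma^2\delta_0$.

Thus $\psi(\hat\omega)=z+o(1)$, and each limit point of $\hat\omega$ solves $\psi(\omega)=z$ in $\mathbb C^+$. Taking imaginary parts shows that any solution has $\int|\omega-t|^{-2}\varrho(dt)<1$. Two distinct solutions would satisfy $\int(\omega-t)^{-1}(\omega'-t)^{-1}\varrho(dt)=1$, which contradicts Cauchy–Schwarz. Hence $\hat\omega\to\omega(z)$.

The deterministic equivalent now follows from (11) and the variance bound. So does
$$\Xi G\Xi^*\leftrightarrow T(\omega-T)^{-1}.\tag{12}$$
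Finally, $\frac1n\operatorname{tr}G\to1/\omega$ by (9). The eigenvalue distributions are tight because $\frac1n\mathbb E\operatorname{tr}H^2\le C$. ∎

### B.4 A barrier bound

Let $(\mathcal F_k)$ be a filtration with conditional expectations $\mathbb E_k$. Let $A_0$ be a deterministic Hermitian matrix of size $N\ge0$. For $1\le k\le n$, let
$$A_k=\begin{pmatrix}A_{k-1}&h_k\\h_k^*&-a\end{pmatrix},$$
where $h_k$ is $\mathcal F_k$-measurable and $a=O(1)$ is deterministic. Let $\Theta_k,E_k\succeq0$ be deterministic $N\times N$ matrices with
$$\frac1n\sum_k\Theta_k\preceq I_N,\qquad\Theta_k\preceq I_N+E_k,\qquad\operatorname{tr}E_k\le\frac nq.$$
Put $\mathcal C_k=\frac1n(\Theta_k\oplus I_{k-1})$.

**Proposition 4.** *Assume the following, for fixed $g,c_0>0$.*

*(H1) $\mathbb E_{k-1}h_kh_k^*\preceq\mathcal C_k$.*

*(H2) For all $\mathcal F_{k-1}$-measurable $R$ and $V\succeq0$, and all $t\ge0$,*
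$$\mathbb E_{k-1}\big[1+h_k^*Vh_k;\ \|Rh_k\|>\|R\mathcal C_k^{1/2}\|_F+t\|R\|\big]\le C(1+\operatorname{tr}V\mathcal C_k)\,e^{-cqt^2}.$$

*(H3) $A_0+gI_N\prec0$, and $\phi:=\frac1n\operatorname{tr}(-A_0-g)^{-1}$ satisfies $g+g^{-1}+\phi\le a-c_0$.*

*Then $\lambda_1(A_n)\le o_{\mathbb P}(1)$.*

*Proof.* Choose $\log n\ll\beta\ll q$, and let $f(x)=\int_0^\beta e^{tx}dt$. Both $f$ and $f'$ are positive and increasing, and $f'\le\beta f$. Furthermore,
$$f(x)\le\min(\beta,1/|x|)\quad(x\le0),\qquad f'(x)\ge\tfrac\beta2f(x)\ge\tfrac{\beta^2}2\quad(x\ge0).$$
Define $g'<g$ by $1/g'=1/g+c_0/3$, and let $a_k=a-g(n-k)/n$. By (H3),
$$a_k-1/g'\ge\phi+gk/n+2c_0/3.\tag{13}$$

**Step 1: adding one row and column.** Let $\hat L=\begin{pmatrix}L&h\\h^*&-a'\end{pmatrix}$ be Hermitian, with $a'\ge a_k$. Let $\Pi$ project on the positive eigenspaces of $L$. Put $w=\|\Pi h\|^2$ and $h_-=h-\Pi h$. Let $\tau\ge0$ be minimal such that
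$$h_-^*f(L-\tau)h_-\le a_k-1/g'.$$
We claim that
$$\operatorname{tr}f(\hat L)-\operatorname{tr}f(L)\le\Gamma\,(1+h^*f'(L)h),\tag{14}$$
where
$$\Gamma=g'e^{\beta(\tau+g'w)}\Big(1+\frac{2g'}\beta\big(1+h_-^*f'(L-\tau)h_-\big)\Big).$$

Let $\varphi_0(t)=h_-^*e^{tL}h_-$ and $\varphi_1(t)=h^*\Pi e^{tL}h$. Let $\alpha(t)$ be the last diagonal entry of $e^{t\hat L}$. Write $\star$ for convolution on $[0,\infty)$. Inverting the Laplace transform in the Schur formulas for $\hat L$ gives
$$\operatorname{tr}e^{t\hat L}-\operatorname{tr}e^{tL}=\alpha+\alpha\star(t\varphi_0)+\alpha\star(t\varphi_1),$$
$$\alpha=\sum_{m\ge0}\alpha_0^{\star(m+1)}\star\varphi_1^{\star m},\qquad\alpha_0=\sum_{m\ge0}(e^{-a't})^{\star(m+1)}\star\varphi_0^{\star m}.$$
All these functions are nonnegative. On such functions, $[\varphi]=\int_0^\beta e^{-\tau t}\varphi(t)\,dt$ is submultiplicative under convolution. By the choice of $\tau$,
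$$[\alpha_0]\le(a'-[\varphi_0])^{-1}\le g'.$$
Chebyshev's association inequality gives $\varphi_1(t)\varphi_1(t')\le w\,\varphi_1(t+t')$. Hence $\varphi_1^{\star(m+1)}(t)\le\frac{(wt)^m}{m!}\varphi_1(t)$. Also $\varphi_1^{\star m}\star(t\varphi_1)\le t\,\varphi_1^{\star(m+1)}$. Summing the series yields
$$[\alpha]\le g'+g'^2e^{g'\beta w}[\varphi_1],\qquad[\alpha\star(t\varphi_1)]\le g'e^{g'\beta w}[t\varphi_1].$$
The left side of (14) is at most $e^{\beta\tau}\big([\alpha](1+[t\varphi_0])+[\alpha\star(t\varphi_1)]\big)$. The claim now follows from
$$[t\varphi_0]=h_-^*f'(L-\tau)h_-,\qquad[t\varphi_0]+[t\varphi_1]\le h^*f'(L)h,\qquad[\varphi_1]\le\tfrac2\beta\,h^*f'(L)h.$$

**Step 2: the potential.** Define
$$L_k=A_k+\frac gn\Big(\sum_{j>k}\Theta_j\ \oplus\ (n-k)I_k\Big)-(r_1+\dots+r_k)I,\qquad\Phi_k=\operatorname{tr}f(L_k).$$
The upper left block of $L_k$ is $L_k'=L_{k-1}-g\mathcal C_k-r_kI$, and its last diagonal entry is at most $-a_k$. We take $r_k\ge0$ minimal such that
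$$\operatorname{tr}f'(L_k')\le n\sqrt\beta.\tag{15}$$
Then $L_k'$ is $\mathcal F_{k-1}$-measurable, and (15) is an equality if $r_k>0$. Also $\Phi_0\le n\phi$.

Put $Q_k=h_k^*f'(L_k')h_k$ and $\mu_k=\operatorname{tr}f'(L_k')\mathcal C_k$. By (H1), $\mathbb E_{k-1}Q_k\le\mu_k$. Convexity of $\operatorname{tr}f$ gives $\operatorname{tr}f(L_k')\le\Phi_{k-1}-g\mu_k-n\sqrt\beta\,r_k$. With (14), we get
$$\Phi_k\le\Phi_{k-1}-g\mu_k-n\sqrt\beta\,r_k+\Gamma_k(1+Q_k).\tag{16}$$
Let $k_*$ be the first $k$ with $\Phi_k>n\phi+gk+nc_0/3$, and let $k_*=n$ if there is none.

**Step 3: $\Gamma_k$ is close to $g'$.** Work on the event $\{k\le k_*\}\in\mathcal F_{k-1}$. Let $\tilde{\mathbb P}$ be the conditional law weighted by $(1+Q_k)/(1+\mu_k)$. Its mass is at most one. We apply (H2) with $V=f'(L_k')$ and three choices of $R\succeq0$, using
$$\operatorname{tr}R^2\mathcal C_k\le\tfrac1n\operatorname{tr}R^2+\|R\|^2/q.$$

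- Take $R^2=f(L_k'-x)(I-\Pi)$ with $x\ge0$. Then $\|R\|^2\le\min(\beta,1/x)$. By (13), $\operatorname{tr}R^2\mathcal C_k\le\Phi_{k-1}/n+\beta/q\le a_k-1/g'-c_0/4$ for large $n$. Hence $\tilde{\mathbb P}(\tau>x)\le Ce^{-cq\max(1/\beta,\,x)}$.
- Take $R=\Pi$. By (15), $\operatorname{tr}\Pi\le2n\beta^{-3/2}$, so $\beta\operatorname{tr}\Pi\mathcal C_k=o(1)$. Hence $\tilde{\mathbb P}(\sqrt{\beta w}>o(1)+x)\le Ce^{-cx^2q/\beta}$.
- Take $R^2=\beta^{-1}f'(L_k')(I-\Pi)$. Then $\|R\|^2\le\beta$ and $\operatorname{tr}R^2\mathcal C_k=o(1)$. Hence $\beta^{-1}h_-^*f'(L_k'-\tau)h_-\to0$ in $\tilde{\mathbb P}$-measure. This variable never exceeds $a$, by $f'\le\beta f$ and the definition of $\tau$.

Since $q/\beta\to\infty$, these bounds show that $\Gamma_k\to g'$ in $L^1(\tilde{\mathbb P})$, uniformly. Thus, for a deterministic $\delta_n\to0$,
$$\mathbb E_{k-1}\big[(\Gamma_k-g')(1+Q_k)\big]\le\delta_n(1+\mu_k).\tag{17}$$
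Next take $R^2=f'(L_k')$. By (15), $\|R\|^2\le n\sqrt\beta$ and $\mu_k\le\sqrt\beta+n\sqrt\beta/q=o(n)$. After enlarging $\delta_n$, (H2) gives
$$\mathbb E_{k-1}Q_k^2\le C(1+\mu_k)\big(\mu_k+n\sqrt\beta/q\big)\le\delta_nn(1+\mu_k).\tag{18}$$

**Step 4: summation.** Summing (16) up to $k_*$ gives
$$\Phi_{k_*}+n\sqrt\beta\sum_{k\le k_*}r_k+(g-g')\sum_{k\le k_*}\mu_k\le n\phi+gk_*+\mathcal M+\mathcal R,$$
where
$$\mathcal M=g'\sum_{k\le k_*}(Q_k-\mathbb E_{k-1}Q_k),\qquad\mathcal R=\sum_{k\le k_*}(\Gamma_k-g')(1+Q_k)\ge0.$$
Taking expectations and using (17), we find $\mathbb E\sum_{k\le k_*}\mu_k\le Cn$. Then (17) and (18) give $\mathbb E\mathcal R=o(n)$ and $\mathbb E\mathcal M^2=o(n^2)$.

So $\mathcal M+\mathcal R\le nc_0/3$ with probability tending to one. On that event $k_*=n$, $\Phi_n\le an$, and $\sum_kr_k\le a/\sqrt\beta$. Since $f(x)\ge e^{\beta x/2}$ for $x\ge0$ and $\beta\ge2$,
$$\lambda_1(A_n)=\lambda_1(L_n)+\sum_kr_k\le\frac{2\log(an)}\beta+\frac a{\sqrt\beta}\to0.\qquad∎$$

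**Corollary 5.** *Let $\mathcal F_k=\mathcal F_{\{1,\dots,k\}}$ and $N=O(n)$. Suppose each $h_k$ has the form of Lemma 3 with $I=\{1,\dots,k-1\}$, uniformly in $k$. Suppose (H3) holds, and (H1) holds for all $k$ with probability tending to one. Then $\lambda_1(A_n)\le o_{\mathbb P}(1)$.*

*Proof.* Set $h_k$ to zero unless (H1) holds at step $k$, the event $\Omega$ of Lemma 3 occurs, and $\|h_k\|\le C_1$. We have $\operatorname{tr}\mathcal C_k=O(1)$. So, for large $C_1$, Lemma 3 shows that no column is changed, with probability tending to one. The modified columns satisfy (H1). They satisfy (H2) for $t\le C_1$, by Lemma 3 and the spectral decomposition of $V$. For $t>C_1$ the event in (H2) is empty. ∎

### B.5 Proof of Theorem 2

**A decomposition of $H$.** Define $U$, $W$ and $\sigma_0^2$ as follows.

- If $\gamma_0>0$: $\ U=\Xi$, $\ W=H-(\Xi^*\Xi)_{\rm off}$, $\ \sigma_0^2=(1-\varepsilon_0)\sigma^2$.
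- If $\gamma_0=0$: $\ U=M$, viewed as a map onto its range, $\ W=H-(\Xi^*\Xi)_{\rm off}+(\mathring\Xi^*\mathring\Xi)_{\rm off}$, $\ \sigma_0^2=\sigma^2$.

In both cases $U$ has $N=O(n)$ rows, and $\|U\|\le C$ w.o.p. Let $T'=\mathbb EUU^*$, with eigenvalues $t_l'$ completed by zeros, and let $\chi=\frac1n\operatorname{tr}T'=O(1)$. Since $\|T-MM^*\|\le C\gamma$, we have $t_j'\to\theta_j$ in both cases. Moreover,
$$\|H-(W+U^*U-\chi I_n)\|\to0\quad\text{in probability}.\tag{19}$$
In the first case, this holds because $\max_i|\frac1n\|\xi_i\|^2-\chi|\to0$ by (4). In the second, it holds because $\mathbb E\|M^*\mathring\Xi\|_F^2\le C\gamma$ and the diagonal of $M^*M$ is at most $\Delta/n$.

As $d\to\infty$, finitely many eigenvalues do not contribute to $\pi$. So $\operatorname{supp}\pi\subset[0,\theta_j]$ for every $j$. For $\theta>\theta_j$,
$$\theta+\frac{\sigma_0^2}\theta+\frac1n\sum_{l\ge j}\frac{t_l'^2}{\theta-t_l'}\to\psi(\theta).\tag{20}$$

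**The columns.** Let $u_k$ be the $k$th column of $U$, and $w_k$ the part of the $k$th column of $W$ above the diagonal. The vector $(u_k,w_k)$ has the form of Lemma 3, with $\|J'\|^2\le C\gamma/(n\varepsilon_S)\le C/\sqrt\kappa=o(1/q)$ w.o.p. Also $\mathbb E_{k-1}w_ku_k^*=0$.

The matrix $T_k'=n\mathbb Eu_ku_k^*$ satisfies $T_k'\preceq T'+E_k'$, with $E_k'\succeq0$ and $\operatorname{tr}E_k'=o(n/q)$. Indeed, take $E_k'=T_k-T_0$ in the first case and $E_k'=\bar\xi_k\bar\xi_k^*$ in the second.

We claim that, uniformly in $k$,
$$n\,\mathbb E_{k-1}w_kw_k^*\preceq(\sigma_0^2+o_{\mathbb P}(1))I.\tag{21}$$
In the first case the left side is $(1-\varepsilon_B)\operatorname{diag}(\xi_i^*T_k\xi_i/d)_{i<k}$, and (5) applies. In the second case one must add a principal submatrix of $\mathring\Xi^*(\operatorname{Cov}\xi_k)\mathring\Xi$. By (5) and (6), this matrix is within $o_{\mathbb P}(1)$ in norm of $\varepsilon_0\sigma^2I_n+\mathcal N$, where $\mathcal N=(\mathring\Xi^*T_0\mathring\Xi)_{\rm off}$.

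The columns of $\mathcal N$ above the diagonal have the form of Lemma 3 with $J=0$. By (3) and (6), w.o.p. they satisfy $\|J'\|^2\le C\gamma^2/(n\varepsilon_S)\le C/(p\varepsilon_S)$, and their conditional second moments are at most $C\gamma^2I/n$. For fixed $\eta>0$, apply Corollary 5 to $\mathcal N/\eta-3I_n$, with $N=0$, $g=1$ and $a=3$. It gives $\lambda_1(\mathcal N)\le3\eta+o_{\mathbb P}(1)$. This proves (21).

**Upper bound.** Fix $j$, $\theta>\theta_j$ and a small $\eta>0$. Let $\Pi_j$ project on the orthogonal complement of the first $j-1$ eigenvectors of $T'$. Put $\tilde T=\Pi_jT'+\eta I_N$, $\varsigma=(\sigma_0^2+\eta)^{1/2}$, and
$$\lambda=\theta+\frac{\varsigma^2}\theta+\frac1n\operatorname{tr}\theta\tilde T(\theta-\tilde T)^{-1}+\eta.$$
By (20), $\lambda=\chi+\psi(\theta)+O(\eta)+o(1)$. Consider
$$A_n=\begin{pmatrix}-\varsigma\tilde T^{-1}&\tilde T^{-1/2}\Pi_jU\\U^*\Pi_j\tilde T^{-1/2}&(W-\lambda I_n)/\varsigma\end{pmatrix}.$$
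Corollary 5 applies with
$$\Theta_k=\tilde T^{-1/2}\Pi_jT_k'\Pi_j\tilde T^{-1/2},\qquad g=\varsigma/\theta,\qquad a=\lambda/\varsigma,\qquad c_0=\eta/\varsigma.$$
Indeed, (H1) follows from (21), and (H3) from the definition of $\lambda$. Hence $\lambda_1(A_n)\le o_{\mathbb P}(1)$.

For unit $x$, evaluate the quadratic form of $A_n$ at the bounded vector $(\varsigma^{-1/2}\tilde T^{1/2}\Pi_jUx,\ \varsigma^{1/2}x)$. This yields $\lambda_1(W+U^*\Pi_jU)\le\lambda+o_{\mathbb P}(1)$. The matrix $U^*(I-\Pi_j)U$ has rank at most $j-1$. By (19) and Weyl's inequality,
$$\lambda_j\le\psi(\theta)+O(\eta)+o_{\mathbb P}(1).$$
Let $\eta\downarrow0$, and then $\theta\downarrow\max(\theta_j,\theta_*)$. This is the upper bound in (i).

**The edge of $\nu$.** This step follows the classical reasoning of Silverstein & Choi (1995). We have $\theta_*\ge\sigma>0$, and $\rho_*=\psi(\theta_*)$ is finite by Cauchy–Schwarz. On $(\theta_*,\infty)$ we have $\psi'>0$. By uniqueness, the local inverses of $\psi$ continue $\omega$ analytically through $(\rho_*,\infty)$, with positive real values there. So $\operatorname{supp}\nu\subset(-\infty,\rho_*]$.

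Suppose $\rho_*\notin\operatorname{supp}\nu$. Then $\omega$ is analytic at $\rho_*$, with positive derivative. Its inverse continues $\psi$ through $\theta_*$, with real values and positive derivative. By Stieltjes inversion, $\varrho$ vanishes near $\theta_*$. This contradicts the definition of $\theta_*$. Hence $\rho_*=\max\operatorname{supp}\nu$, and Theorem 1 gives $\lambda_j\ge\rho_*-o_{\mathbb P}(1)$.

**Lower bound for the spikes.** Let $\theta_j>\theta_*$, and let $\mathcal U$ contain the first $j$ eigenvectors of $T$. By (12),
$$\mathcal U^*\Xi G\Xi^*\mathcal U\to\operatorname{diag}\Big(\frac{\theta_l}{\omega-\theta_l}\Big)_{l\le j}.$$
The $l$th entry has a pole at $\psi(\theta_l)$, with residue $\theta_l\psi'(\theta_l)>0$. Let $\varphi\ge0$ be continuous, compactly supported in $(\psi(\theta_j)-\eta,\infty)$, and positive at these poles. Convergence of Stieltjes transforms implies vague convergence of the measures. So $\mathcal U^*\Xi\varphi(H)\Xi^*\mathcal U$ converges in probability to a positive definite matrix. Thus $\varphi(H)$ has rank at least $j$ with probability tending to one. This completes (i).

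**Eigenvectors.** By polarization, it suffices to consider quadratic forms in a deterministic unit vector $a$. Pass to a subsequence along which the spectral measure of $T$ at $Ma$ converges to some $\pi_a$. By Theorem 1, the spectral measure of $H$ at $a$ converges vaguely, in probability, to the measure $\nu_a$ with
$$\int\frac{\nu_a(dx)}{z-x}=\frac1{\omega(z)}\Big(1+\int\frac{\pi_a(dt)}{\omega(z)-t}\Big).\tag{22}$$

In (ii), the restriction of $\pi_a$ to a neighborhood of $\theta$ is one atom, of mass $\lim\|\Pi Ma\|^2$. By (22), near $\psi(\theta)$ the measure $\nu_a$ is one atom, of mass $\frac{\psi'(\theta)}\theta\lim\|\Pi Ma\|^2$. Let $\varphi$ be a narrow bump equal to one near $\psi(\theta)$. By (i), $\hat\Pi=\varphi(H)$ with probability tending to one. This proves (ii).

In (iii), $\lambda_j\to\rho_*$, so it suffices to show that $\nu_a(\{\rho_*\})=0$. Let $z=\rho_*+\mathrm iy$. Then $|1/\omega(z)|\le\int(\rho_*-x)^{-1}\nu(dx)=1/\theta_*$. Consequently,
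$$\frac{\operatorname{Im}\omega(z)}y=|\omega(z)|^2\int\frac{\nu(dx)}{|z-x|^2}\ge\theta_*^2\int\frac{\nu(dx)}{(\rho_*+y-x)^2}=\theta_*^2\,\frac{\omega'(\rho_*+y)}{\omega(\rho_*+y)^2}.$$
This diverges as $y\downarrow0$, because $\psi'(\theta_*)=0$. By (22), $\nu_a(\{\rho_*\})\le Cy\,(1+1/\operatorname{Im}\omega(z))\to0$. ∎

### B.6 Proof of Theorem 3

Let $s_i$ be the columns of $S$. Here "w.h.p." means with probability tending to one. For a standard Gaussian variable $\zeta$ and large $n$, we use
$$\mathbb P(\zeta^2\ge\tfrac14\log n)\ge n^{-1/4}.$$

**Case $d\ll\log n$ or $\kappa\ll\log^2n$.** We find a large entry of $H$. Let $N_{ij}=s_i^{\mathsf T}s_j$. Join $i$ and $j$ if $B_{ij}=1$ and $N_{ij}>p\varepsilon_S^2/4$.

Given $s_i$, the degree of $i$ is binomial, with mean at most $d\min(1,\varepsilon_S|s_i|)$. W.h.p. $\max_i|s_i|\le C(p\varepsilon_S+\log n)$, so all degrees are $O(\log^3n)$ w.h.p. If $|s_i|\ge p\varepsilon_S/2$, the Paley–Zygmund inequality for $N_{ij}$ shows that the mean degree is at least $c\min(d,\kappa)\to\infty$. So only $o_{\mathbb P}(n)$ vertices are isolated. W.h.p. a maximal matching therefore has at least $cn/\log^3n$ edges.

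Given the masks, the variables $\kappa H_{ij}^2$ along the matching are independent. Each is distributed as $\chi^2_{N_{ij}}\zeta^2$, with independent factors. With probability at least $n^{-1/2}$, both $\chi^2_{N_{ij}}\ge\frac14\max(N_{ij},\log n)$ and $\zeta^2\ge\frac14\log n$. Hence w.h.p. some edge satisfies
$$H_{ij}^2\ge c\,\frac{(p\varepsilon_S^2+\log n)\log n}\kappa=c\Big(\frac{\log n}d+\frac{\log^2n}\kappa\Big)\to\infty.$$
Since $H$ has zero diagonal, $\lambda_1\ge|H_{ij}|$.

**Case $p\varepsilon_S\ll\log n$.** We find a large column. W.h.p. some $i\le n/2$ has $|s_i|\ge p\varepsilon_S/2$ and $\|y_i\|^2\ge\frac14\log n$. Take the first such $i$, write $y=y_i$, and let $\rho^2=\|y\|^2/(p\varepsilon_S)\to\infty$. Given $s_i$ and $\|y\|$, the direction of $y$ is uniform on a sphere. So $\|y\|_4^4/\|y\|^4$ has mean at most $6/(p\varepsilon_S)$.

Let $H'$ be the principal submatrix on the indices $j>n/2$, and let $h$ be the corresponding part of column $i$. Given $y$, the entries of $h$ are independent, with
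$$\mathbb Eh_j^2=\frac{\rho^2}n,\qquad\frac{n\,\mathbb Eh_j^4}{\rho^4}\le\frac3d\Big(1+\frac{\|y\|_4^4}{\varepsilon_S\|y\|^4}\Big).$$
The last bound has mean at most $3/d+18/\kappa\to0$. Thus $\|h\|^2/\rho^2\to\frac12$ in probability.

Given $y$ and $y_j$, the terms of $(H'h)_j=\sum_{m\ne j}H_{jm}h_m$ are independent, with mean $\varepsilon_B^2\varepsilon_S\,y_j^{\mathsf T}y/\kappa$. After averaging over $y_j$, each has second moment at most $\varepsilon_B^2\varepsilon_S^2(p\varepsilon_S+3)\|y\|^2/\kappa^2$. Summing over $m$ and $j$ gives
$$\mathbb E\big[\|H'h\|^2\mid y\big]\le\Big(1+\frac3{p\varepsilon_S}+\gamma^2\Big)\rho^2.$$
Testing $H$ on $(e_i+h/\|h\|)/\sqrt2$, we conclude that
$$\lambda_1\ge\|h\|-\frac{\|H'h\|}{2\|h\|}\to\infty\quad\text{in probability}.\qquad∎$$
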